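# On Viscosity Methods with Arbitrary Switching and the Faces of the Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a uniformly smooth Banach space. We ask whether a viscosity iteration still converges to a fixed point when it switches, in an arbitrary order, among finitely many averaged mappings with the same nonempty fixed point set. We prove that it always does if and only if every face of the unit ball of $X$ is closed. The positive result extends to uniformly averaged, pointwise compact families. In spaces with the fixed point property, the same condition decides whether a $W$-mapping can have extra fixed points when its generators have the same nonempty fixed point set. As an application, the extragradient implicit method of Ceng and Yuan converges in every strictly convex $q$-uniformly smooth space, with its relaxation parameters and step sizes moving freely in compact subintervals of their ranges. Strict convexity cannot be dropped from this application.

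**Keywords:** viscosity approximation; arbitrary switching; $W$-mappings; faces of the unit ball; invariant measures.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $f:C\to C$ be a contraction with constant $\rho<1$. A mapping $T:C\to C$ is *$\xi$-averaged*, where $0<\xi<1$, if $T=(1-\xi)I+\xi R$ for a nonexpansive $R:C\to X$. We study the process

$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n, \tag{1}$$

where the $T_n$ are averaged and

$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{2}$$

In 2006–2007, Chidume and Chidume [1] and Suzuki [2] treated one averaged mapping with a fixed point and a constant $f$. Their results give strong convergence in every uniformly smooth space, with no convexity condition on the norm.

For changing mappings, the known results use more structure. In 1996, Bauschke [3] considered periodic sequences in Hilbert space. In 2007, Aoyama, Kimura, Takahashi and Toyoda [4] required summable differences $T_{n+1}-T_n$. Later, Aoyama and Toyoda [5,6] dispensed with such conditions for strongly nonexpansive sequences. Averaged mappings are strongly nonexpansive in uniformly convex spaces, but not in general.

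In 2020, Ceng and Yuan [7] sought a common solution of a system of variational inequalities, an inclusion $0\in(A+B)x$, and countably many fixed point problems. Their method is

$$\begin{cases}y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\big(t_nx_n+(1-t_n)V_{\lambda_n}Gy_n\big),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)W_ny_n,\end{cases} \tag{3}$$

where $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$, $V_\lambda=J^B_\lambda(I-\lambda A)$, and the $W_n$ are the $W$-mappings of [8]. They assume that $X$ is $q$-uniformly smooth and uniformly convex, that the increments of $\beta_n,\gamma_n,t_n$ tend to zero, and that $\lambda_n$ converges. They close by suggesting that the convexity assumption be relaxed.

If we freeze the parameters in (3), remove the viscosity term and replace $W_n$ by its limit, we obtain an averaged mapping. Its fixed point set does not depend on the frozen values. This suggests the following question.

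> *In which spaces is it harmless to switch arbitrarily among averaged mappings that have the same fixed point set?*

For finite families in uniformly smooth spaces, we show that these are exactly the spaces in which **every face of the unit ball is closed** (Theorems 1 and 2). Strictly convex spaces and finite-dimensional spaces have this property, but some 2-uniformly smooth spaces do not. Theorem 3 gives the corresponding result for $W$-mappings. Theorem 4 replaces uniform convexity in [7] by strict convexity and, at the same time, removes the slow variation of the parameters. To our knowledge, Theorem 1 is new already for two mappings in a strictly convex, uniformly smooth space.

The proof describes the switching by a shift-invariant measure and applies Reich's theorem [9] in a Bochner space over that measure. Deducing statements about all sequences from invariant measures is a standard idea in ergodic theory; see, e.g., [10]. Our telescoping estimate adapts that of Shioji and Takahashi [11]. Lemma 6 extends Bruck's argument [12] for the metric convexity of fixed point sets. For polyhedral norms, related criteria for the uniqueness of a fixed point are due to Lins [13].

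## 2. Preliminaries

A space has the *fixed point property* (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. Finite-dimensional spaces and uniformly smooth spaces have the FPP [14].

Suppose that $X$ is uniformly smooth. Then $X^*$ is uniformly convex, the normalized duality mapping $J$ is uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{4}$$

For a probability measure $\nu$, the space $L_2(\nu;X)$ is also uniformly smooth [15, Section 1.e], and its duality mapping is $J$ applied pointwise.

**Lemma 1** ([9,16]). *Let $X$ be uniformly smooth and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For $u\in C$, the solution of $w_t=tu+(1-t)Tw_t$ converges strongly as $t\downarrow0$ to a point $Qu\in\mathrm{Fix}(T)$. The mapping $Q$ is nonexpansive, and $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $z\in\mathrm{Fix}(T)$.*

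Let $S_0,S_1,\dots$ be nonexpansive self-mappings of $C$ with a common fixed point $z$. Throughout, weights satisfy $0<\zeta_n\le\bar\zeta<1$. Put

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1},\qquad W_n=U_{n,0}.$$

Since $\|U_{n+1,k}x-U_{n,k}x\|\le2\bar\zeta^{\,n+2-k}\|x-z\|$, the pointwise limits $U_k=\lim_nU_{n,k}$ exist in every Banach space. They satisfy $U_k=(1-\zeta_k)I+\zeta_kS_kU_{k+1}$. The *$W$-mapping* is $W=U_0$.

**Lemma 2** ([8]). *If $X$ is strictly convex, then $\mathrm{Fix}(W)=\bigcap_n\mathrm{Fix}(S_n)$.*

The next lemma is a variant of the subsequence method of Maingé [17].

**Lemma 3.** *Let $\{s_n\}$ be bounded, with $s_{n+1}\le(1-\sigma_n)s_n+\sigma_n\tau_n$, $\sigma_n\in[0,1]$ and $\sum\sigma_n=\infty$. Put $\ell=\limsup s_n$. Then $s_{n_j+1}\to\ell$ and $\liminf\tau_{n_j}\ge\ell$ along some subsequence.*

**Proof.** Otherwise there is $\varepsilon>0$ such that every large $n$ satisfies $s_{n+1}\le\ell-\varepsilon$ or $\tau_n\le\ell-\varepsilon$. In both cases,
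$$(s_{n+1}-\ell+\varepsilon)_+\le(1-\sigma_n)(s_n-\ell+\varepsilon)_+.$$
Hence $\limsup s_n\le\ell-\varepsilon$, a contradiction. □

**Lemma 4.** *Let $X$ be uniformly smooth, and let $T_j$ be $\xi$-averaged mappings fixing $p$. If $\|z_j-p\|\to r>0$ and $\|T_jz_j-p\|\to r$, then $\|J(z_j-p)-J(T_jz_j-p)\|\to0$.*

**Proof.** Translate so that $p=0$. Write $T_j=(1-\xi)I+\xi R_j$ and $\varphi_j=J(T_jz_j)$. Then
$$(1-\xi)\varphi_j(z_j)+\xi\varphi_j(R_jz_j)\to r^2,$$
and both values of $\varphi_j$ are at most $r^2+o(1)$. Thus $\varphi_j(z_j)\to r^2$. Evaluating at $z_j$ gives $\|\varphi_j+Jz_j\|\to2r$, and uniform convexity of $X^*$ finishes the proof. □

A *face* of the closed unit ball $B_X$ is a convex subset $K$ that contains every segment of $B_X$ having an interior point in $K$. We say that $X$ *has closed faces* if every face of $B_X$ is norm closed.

Write $y\preceq x$ when $\|y\|+\|x-y\|=\|x\|$. This relation is closed, transitive and positively homogeneous. For $x\ne0$, put

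$$K(x)=\{y:\ \|y\|=\|x\|,\ sy\preceq x\text{ for some }s>0\}.$$

Choose $\varphi\in X^*$ with $\|\varphi\|=1$ and $\varphi(x)=\|x\|$. We call $P=\{y:\varphi(y)=\|y\|\}$ a *norming cone* of $x$. It is a closed convex cone on which the norm is additive, and

$$y\preceq w\iff y\in P\text{ and }w-y\in P\qquad(w\in P). \tag{5}$$

It follows that $K(x)$ is a convex subset of $P$. By transitivity, $y\in K(x)$ implies $K(y)\subset K(x)$. If $\|x\|=1$, then $K(x)$ is the smallest face containing $x$.

For a $\xi$-averaged $T$ with $T0=0$, the equality $\|Tx\|=\|x\|$ forces $(1-\xi)x\preceq Tx$. Therefore

$$\|Tx\|=\|x\|>0\quad\Longrightarrow\quad x\in K(Tx). \tag{6}$$

**Lemma 5.** *$X$ has closed faces if and only if, for every $x\neq0$, there is $s\in(0,1)$ such that $sy\preceq x$ for all $y\in K(x)$.*

**Proof.** Suppose that $K(x)$ is closed and no such $s$ exists. Choose $y_k\in K(x)$ with $4^{-k}y_k\not\preceq x$. The point $y=\sum_{k\ge1}2^{-k}y_k$ lies in $K(x)$, so $sy\preceq x$ for some $s>0$. Then $s2^{-k}y_k\preceq x$ for all $k$, which is impossible for large $k$.

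Conversely, assume the condition. Let $K\ne B_X$ be a face, so that $K$ lies in the unit sphere. Let $y_k\in K$ converge to $y$. The vector $x=\sum_{k\geq1}2^{-k}y_k$ has norm one, and every $y_k$ belongs to $K(x)$. Take $s$ as in the statement and a norming cone $P$ of $x$. The set $K(x)=\{v:\|v\|=1,\ sv\preceq x\}$ is closed, so $y\in K(x)$.

Choose $n$ with $2^{-n}\le s/2$, and split the series as $x=(1-2^{-n})h+2^{-n}v$, with $h\in K$ and $v\in K(x)$. Then
$$(1-2^{-n})h-\tfrac s2y=\tfrac12(x-sy)+\tfrac12(x-sv)+(\tfrac s2-2^{-n})v\in P.$$
Hence $y\in K(h)\subset K$. □

**Example 1.** A face is the intersection of $B_X$ with its affine hull, so finite-dimensional faces are closed. In particular, strictly convex spaces and finite-dimensional spaces have closed faces.

Let $E$ be the plane whose unit ball is the sum of a square and a disc. The following spaces are all 2-uniformly smooth.

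* The space $E\oplus_2\ell_2$ has closed faces and is not strictly convex.
* The $\ell_2$-sum of the planes with norms $(\|\cdot\|_E^2+k^{-1}\|\cdot\|_2^2)^{1/2}$, $k\geq1$, is strictly convex and is not uniformly convex.
* The space $\ell_2(E)$ has a nonclosed face. To see this, let $[a,b]$ be an edge of $B_E$. The sequences $(2^{-k/2}y_k)_{k\ge1}$ with $y_k\in[a,b]$, and $y_k=a$ for all but finitely many $k$, form a face. Its closure contains $(2^{-k/2}b)_{k\geq1}$.

**Lemma 6.** *Let $X$ have closed faces and the FPP. Let $0\in C$, and let $T:C\to C$ be nonexpansive with $T0=0$. If $x\in C\setminus\{0\}$ and $Tx\in K(x)$, then $T$ has a fixed point $z\ne0$ with $z\preceq Tx$.*

**Proof.** Take $s$ from Lemma 5. The set $D=C\cap sK(x)$ is bounded, closed and convex, and it contains $sx$. Every $y\in D$ satisfies $y\preceq x$, so
$$\|Tx\|\le\|Ty\|+\|Tx-Ty\|\le\|y\|+\|x-y\|=\|x\|=\|Tx\|.$$
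Thus $\|Ty\|=\|y\|$ and $Ty\preceq Tx$. It follows that $Ty\in sK(Tx)\subset sK(x)$. So $T$ maps $D$ into itself, and any fixed point in $D$ has the required properties. □

**Proposition 1.** *Let $X$ have closed faces and the FPP. Let $T_0:C\to C$ be nonexpansive with $F=\mathrm{Fix}(T_0)\ne\emptyset$, and let $T_1,T_2,\dots$ be averaged self-mappings fixing every point of $F$. Suppose that $y_k=T_ky_{k+1}$ for all $k\ge0$, and that $y_0$ is a norm cluster point of $\{y_k\}$. Then $y_0\in F$.*

**Proof.** Suppose that $y_0\notin F$. Ekeland's principle [18], applied to $\|y_0-\cdot\|$ on the complete set $F$, gives $z_0\in F$ such that
$$\|y_0-z\|+\|z-z_0\|>\|y_0-z_0\|\qquad(z\in F\setminus\{z_0\}).$$
Translate so that $z_0=0$. Then no nonzero $z\in F$ satisfies $z\preceq y_0$.

The sequence $\|y_k\|$ is nondecreasing and has $\|y_0\|$ as a cluster value, so it is constant. By (6), $y_{k+1}\in K(y_k)$ for $k\ge1$. All these points therefore lie in the closed set $K(y_1)$, and so does $y_0=T_0y_1$. Lemma 6 now gives a nonzero $z\in F$ with $z\preceq y_0$, a contradiction. □

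## 3. Convergence Results

Call a sequence $\{T_n\}$ of self-mappings of $C$ *admissible* if:

* **(A1)** all $T_n$ are $\xi$-averaged for one $\xi\in(0,1)$;
* **(A2)** $\{T_nx:n\ge0\}$ is relatively compact for each $x\in C$;
* **(A3)** $F=\bigcap_n\mathrm{Fix}(T_n)\ne\emptyset$, and $\liminf_n\|T_nx-x\|>0$ for each $x\in C\setminus F$.

Every sequence drawn from finitely many averaged mappings with the same nonempty fixed point set is admissible. The same holds for a pointwise compact family of such $\xi$-averaged mappings. No relation between $T_n$ and $T_{n+1}$ is assumed.

**Theorem 1.** *Let $X$ be uniformly smooth with closed faces, let $\{T_n\}$ be admissible, and assume (2). Then the sequence (1) converges strongly to the unique $p\in F$ satisfying*

$$\langle f(p)-p,J(z-p)\rangle\le0\qquad(z\in F). \tag{7}$$

**Proof.** We proceed in six steps.

**Step 1.** *We find $p$ and bound the iterates.*

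By (A2), the $T_n$ have a pointwise limit along any free ultrafilter. This limit is nonexpansive, and its fixed point set is $F$ by (A3). Take the mapping $Q$ of Lemma 1 for this limit, and let $p$ be the fixed point of the contraction $Qf$. Then (7) holds. Adding the inequalities for two solutions $p,p'$ gives $\|p-p'\|^2\le\rho\|p-p'\|^2$, so $p$ is unique. Put
$$u=f(p),\qquad g_n=\langle u-p,J(x_n-p)\rangle.$$

From (1),

$$\|x_{n+1}-p-\alpha_n(u-p)\|\le(1-(1-\rho)\alpha_n)\|x_n-p\|. \tag{8}$$

Induction gives $\|x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|/(1-\rho)\}$. Since $\alpha_n\to0$,

$$\{x_n\}\subset C\text{ is bounded},\qquad \|x_{n+1}-T_nx_n\|\to0. \tag{9}$$

Steps 2–5 use no property of $\{x_n\}$ other than (9). Steps 2–4 show that, for any intervals $I_j$ of positive integers with $|I_j|\to\infty$,

$$\limsup_{j\to\infty}\frac1{|I_j|}\sum_{n\in I_j}g_n\le0. \tag{10}$$

In proving (10), we may assume that these averages converge.

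**Step 2.** *We describe the switching by an invariant measure.*

Every set $\{x\in C:\|x-p\|\le R\}$ is invariant under all $T_n$. Hence there is a bounded separable closed convex set $C_0\subset C$ that contains $u$, $p$ and all $x_n$, and is invariant under all $T_n$. It is the closure of the countable set generated from these points by the $T_n$ and rational convex combinations. Let $D=\operatorname{diam}C_0$.

Let $\mathcal T$ be the closure of $\{T_n|_{C_0}\}$ under pointwise convergence. It is compact by (A2). Its members are $\xi$-averaged and $C_0$ is separable, so $\mathcal T$ is metrizable and evaluation on $\mathcal T\times C_0$ is continuous. Let $\mathcal T'$ be the set of cluster points of the sequence $\{T_n|_{C_0}\}$. By (A3), each member of $\mathcal T'$ has fixed point set $F\cap C_0$.

Let $\Sigma=\mathcal T^{\{0,1,\dots\}}$, with left shift $\theta$. Define $\omega^n\in\Sigma$ by
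$$\omega^n_k=T_{\max\{n-1-k,\,0\}}|_{C_0},$$
so that $\theta\omega^n=\omega^{n-1}$ for $n\ge1$. Along a subsequence, the uniform distributions on $(\omega^n)_{n\in I_j}$ converge weakly to a probability measure $\nu$. It is $\theta$-invariant because $|I_j|\to\infty$.

Since $\operatorname{dist}(T_n|_{C_0},\mathcal T')\to0$, we have $\int\operatorname{dist}(\omega_0,\mathcal T')\,d\nu=0$. By invariance, almost every $\omega$ has all its coordinates in $\mathcal T'$.

**Step 3.** *We identify the limit of the implicit path in $L_2(\nu;X)$.*

Let $\mathcal C$ be the closed convex set of $C_0$-valued elements of $L_2(\nu;X)$. Define
$$(\mathcal Sy)(\omega)=\omega_0\big(y(\theta\omega)\big).$$
Invariance of $\nu$ makes $\mathcal S$ a nonexpansive self-mapping of $\mathcal C$. It fixes the constant function $p$.

Suppose that $\mathcal Sy=y$. For almost every $\omega$, the points $y_k=y(\theta^k\omega)$ satisfy $y_k=\omega_ky_{k+1}$. Poincaré recurrence, applied to the preimages under $y$ of a countable base of $C_0$, shows that $y_0$ is almost surely a cluster point of $\{y_k\}$. Proposition 1, applied on $C_0$, gives $y(\omega)\in F$ almost everywhere.

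By Lemma 1, the solutions of $w_t=tu+(1-t)\mathcal Sw_t$ converge in $L_2$ to a fixed point $y^*$ of $\mathcal S$, and
$$\int\langle y^*-u,J(y^*-p)\rangle\,d\nu\le0.$$
Since $y^*$ takes values in $F$, (7) gives $\int\langle u-p,J(y^*-p)\rangle\,d\nu\le0$. Adding the two inequalities, we get $y^*=p$. Thus

$$\|w_t-p\|_{L_2}\to0\qquad(t\downarrow0). \tag{11}$$

**Step 4.** *We prove (10).*

Fix $t\in(0,1/2)$. Continuous $C_0$-valued functions are dense in $\mathcal C$: approximate by simple functions, then use regularity of $\nu$ and a partition of unity. Choose a continuous $v:\Sigma\to C_0$ with $\|v-w_t\|_{L_2}\le t^2$. The function
$$e(\omega)=\|v(\omega)-tu-(1-t)\omega_0(v(\theta\omega))\|$$
is continuous, and $\int e\,d\nu\le2t^2$. Put
$$v_n=v(\omega^n),\qquad d_n=\|v_n-x_n\|,\qquad e_n=e(\omega^n)+\|x_n-T_{n-1}x_{n-1}\|.$$
Then $e_n\le2D$ and
$$\|v_n-x_n-t(u-x_n)\|\le(1-t)d_{n-1}+e_n.$$
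By (4),
$$d_n^2\le(1-2t)d_{n-1}^2+t^2D^2+4De_n+2td_n^2-2t\langle u-v_n,J(x_n-v_n)\rangle.$$
Rearranging gives

$$\langle u-v_n,J(x_n-v_n)\rangle\le\frac{1-2t}{2t}(d_{n-1}^2-d_n^2)+\frac{tD^2}2+\frac{2D}te_n. \tag{12}$$

Let $\varepsilon>0$. Uniform continuity of $J$ on bounded sets gives a constant $M_\varepsilon$, independent of $t$, $v$ and $n$, such that
$$g_n\le\langle u-v_n,J(x_n-v_n)\rangle+\varepsilon+M_\varepsilon\|v_n-p\|.$$
Average over $I_j$ and use (12). The first term on the right of (12) telescopes. Since $e$ and $\|v-p\|$ are continuous on $\Sigma$, we obtain
$$\lim_j\frac1{|I_j|}\sum_{n\in I_j}g_n\le\frac{tD^2}2+4Dt+\varepsilon+M_\varepsilon\big(t^2+\|w_t-p\|_{L_2}\big).$$
Let $t\downarrow0$, using (11), and then let $\varepsilon\downarrow0$. This proves (10).

**Step 5.** *Suppose that $r=\limsup\|x_n-p\|>0$. We show that, for every subsequence,*

$$\|x_{n_j}-p\|\to r\quad\Longrightarrow\quad \|x_{n_j-1}-p\|\to r\ \text{ and }\ \limsup_jg_{n_j}\le0. \tag{13}$$

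By (9), $\|x_{n+1}-p\|\le\|x_n-p\|+o(1)$. Hence $\|x_{n_j-k}-p\|\to r$ for every fixed $k$. Lemma 4, (9) and uniform continuity of $J$ then give $g_{n_j-k}-g_{n_j}\to0$ for every fixed $k$.

Choose $L_j\le n_j$ tending to infinity so slowly that $\max_{k<L_j}|g_{n_j-k}-g_{n_j}|\to0$. Applying (10) to $I_j=(n_j-L_j,n_j]$ proves (13).

**Step 6.** *We show that $x_n\to p$.*

Put $s_n=\|x_n-p\|^2$. By (4) and (8), Lemma 3 applies with
$$\sigma_n=(1-\rho)\alpha_n,\qquad \tau_n=\frac{2g_{n+1}}{1-\rho}.$$
If $r>0$, it gives a subsequence with $\|x_{n_j+1}-p\|\to r$ and $\liminf g_{n_j+1}>0$. This contradicts (13), so $r=0$. □

**Remark 1.** Condition (A2) cannot be omitted, even in $\ell_2$ with its standard basis $\{e_k\}$. Take $f\equiv e_0$, and use the orthogonal projections onto the lines $\mathbb R(e_0+e_k)$, $k\geq1$, in successive blocks. Then (A1) and (A3) hold with $F=\{0\}$. If the blocks are long enough, the iterate at the end of the $k$th block is close to $(e_0+e_k)/2$.

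The converse of Theorem 1 needs no smoothness.

**Theorem 2.** *Let $X$ be a Banach space whose unit ball has a nonclosed face.*

*(i) There are $\frac12$-averaged mappings $T_0,T_1:X\to X$, each with fixed point set $\{0\}$, and a point $u$ with the following property. If they are used alternately in (1), with $f\equiv u$ and $x_0=u$, then $\|x_n\|\ge2/3$ for all $n$ and every choice of $\alpha_n\in[0,1]$.*

*(ii) There are nonexpansive mappings $S_n:X\to X$, each with fixed point set $\{0\}$, whose $W$-mapping with weights $\frac12$ has a nonzero fixed point.*

**Proof.** By Lemma 5, there is a unit vector $x$, with norming cone $P$, such that

$$\text{for every }s>0\text{ some }y\in K(x)\text{ satisfies }x-sy\notin P. \tag{14}$$

**Step 1.** *We construct $v_k\in P$, $k\ge1$, with $0<\|v_k\|\le2^{-k}$ and*

$$k\Big(x+\sum_{j\ne k}v_j\Big)-v_k\notin P. \tag{15}$$

Each $v_k$ will be a positive multiple of an element of $K(x)$. Suppose that $v_j$ and numbers $\varepsilon_j>0$ have been chosen for $j<k$. Put
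$$h_k=x+\sum_{j<k}v_j,\qquad c_k=2^{-k}\min\big(\{1\}\cup\{\varepsilon_j/j:j<k\}\big).$$
There is $M>0$ with $Mx-h_k\in P$. By (14), we can choose $v_k\in c_kK(x)$ with $kMx-v_k\notin P$. Then $kh_k-v_k\notin P$, and we put
$$\varepsilon_k=\operatorname{dist}(kh_k-v_k,P)>0.$$
The completed sequence satisfies $k\sum_{j>k}\|v_j\|<\varepsilon_k$, which gives (15).

Since the norm is additive on $P$, there are $a_0,b_0\in(0,1)$ for which
$$a=a_0x+\sum_{k\text{ even}}v_k,\qquad b=b_0x+\sum_{k\text{ odd}}v_k$$
are unit vectors. The segment $[a,b]$ lies in the unit sphere.

**Step 2.** *Let $m=\tau a+(1-\tau)b$ with $0<\tau<1$. We construct a nonexpansive $R_{m,a}:X\to X$ that sends $m$ to $a$ and fixes only $0$.*

For even $k$, put $r_k=v_k+v_{k+2}+\cdots$. Let $\Gamma:[0,1]\to X$ be the polygonal path through $0,\dots,r_4,r_2,a$, parametrized by length. Its increments lie in $P$, so it is an isometry with $\Gamma(0)=0$ and $\Gamma(1)=a$. For each $s>0$, we have $\Gamma(s)-v_k\in P$ for all large even $k$. Define
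$$R_{m,a}\,y=\Gamma\big((1-\|y-m\|)_+\big).$$
This mapping is nonexpansive, sends $m$ to $a$, and fixes $0$.

A nonzero fixed point would have the form $\Gamma(s)$, with $s>0$ and $\|m-\Gamma(s)\|=1-s$. By (5), $m-\Gamma(s)\in P$. Hence $m-v_k\in P$ for all large even $k$. The vector $m$ is a combination of $x$ and the $v_j$ with coefficients in $[0,1]$, and the coefficient of $v_k$ is $\tau$. Therefore
$$x+\sum_{j\ne k}v_j-(1-\tau)v_k\in P.$$
This contradicts (15) once $k(1-\tau)\ge1$.

The odd indices give, in the same way, a nonexpansive $R_{m,b}$ that sends $m$ to $b$ and fixes only $0$.

**Step 3.** *We prove (i) and (ii).*

Put $u=(a+b)/2$, $m_0=(a+2b)/3$ and $m_1=(2a+b)/3$. Define
$$T_0=\tfrac12(I+R_{m_0,a}),\qquad T_1=\tfrac12(I+R_{m_1,b}).$$
Then $T_0m_0=m_1$, $T_1m_1=m_0$ and $\|u-m_i\|\le1/3$. Induction gives $\|x_n-m_{n\bmod2}\|\le1/3$, which proves (i).

For (ii), take $S_0=R_{u,a}$ and $S_n=R_{u,b}$ for $n\ge1$. The contraction $y\mapsto(a+S_1y)/2$ has fixed point $u$, so $U_1a=u$. Hence $Wa=(a+S_0u)/2=a$. □

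**Theorem 3.** *Let $X$ have closed faces and the FPP. Let $S_n:C\to C$ be nonexpansive, with $\emptyset\ne\mathrm{Fix}(S_0)\subset\mathrm{Fix}(S_n)$ for all $n$. Then $\mathrm{Fix}(W)=\mathrm{Fix}(S_0)$.*

**Proof.** Clearly $\mathrm{Fix}(S_0)\subset\mathrm{Fix}(W)$. If $Wx=x$, then $x=S_0U_1x$. Apply Proposition 1 to the mappings $S_0,U_1,I,I,\dots$ and the points $x,U_1x,x,x,\dots$. □

Theorems 1–3 together give the answer to our question.

**Corollary 1.** *For a Banach space $X$ with the FPP, statements (a) and (b) below are equivalent. If $X$ is uniformly smooth, all four are equivalent.*

*(a) Every face of $B_X$ is closed.*

*(b) For every $C$, every $W$-mapping generated by nonexpansive mappings with the same nonempty fixed point set $F$ has fixed point set $F$.*

*(c) For every $C$ and every admissible sequence, each process (1) satisfying (2) converges strongly to a point of $F$.*

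*(d) Statement (c) holds for sequences that alternate between two averaged mappings with the same nonempty fixed point set.*

## 4. Subresults

### 4.1. The Extragradient Implicit Method

Let $X$ be $q$-uniformly smooth, $1<q\le2$, with smoothness constant $\kappa_q$. We use the data of [7]:

* $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.
* $B$ is $m$-accretive with domain in $C$, and $J_\lambda^B=(I+\lambda B)^{-1}$.
* $A,A_1,A_2:C\to X$ are inverse-strongly accretive of order $q$, with constants $\eta,\eta_1,\eta_2$.
* $0<\mu_i<(q\eta_i/\kappa_q)^{1/(q-1)}$ for $i=1,2$.
* $W_n$ is generated by nonexpansive mappings $S_n:C\to C$ as in Section 2.

Put $\lambda^*=(q\eta/\kappa_q)^{1/(q-1)}$ and
$$\Omega=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0.$$

We need some standard facts. By [7, Lemma 3],

$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\eta-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q, \tag{16}$$

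and likewise for $A_1,A_2$. Both $N=\Pi_C$ and $N=J^B_\lambda$ satisfy [19]

$$\|Nx-Ny\|^2\le\langle x-y,J(Nx-Ny)\rangle. \tag{17}$$

For $0<\lambda<\lambda^*$, the mapping $V_\lambda$ is nonexpansive with fixed point set $(A+B)^{-1}0$. By the resolvent identity, $V_\lambda x$ is continuous in $\lambda$.

**Theorem 4.** *With these data, suppose that $X$ is strictly convex and $\Omega\ne\emptyset$. Assume (2) and the following conditions:*

*(i) $\beta_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;*

*(ii) $\gamma_n,t_n,\delta_n\in[c,1-c]$ for some $c>0$;*

*(iii) $\{\lambda_n\}$ lies in a compact subset of $(0,\lambda^*)$.*

*Then the sequence (3) converges strongly to the solution of (7) with $F=\Omega$. If $X$ is not strictly convex, there are data with $\Omega\neq\emptyset$ for which no such parameters give convergence to a point of $\Omega$.*

**Proof. Step 1.** *We find an admissible sequence.*

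Put $k_n=1-\gamma_n(1-t_n)\ge c$. For $x\in C$, let $Y_nx$ be the fixed point of the $(1-k_n)$-contraction
$$y\mapsto(1-\gamma_n)x+\gamma_nW_n\big(t_nx+(1-t_n)V_{\lambda_n}Gy\big).$$
Comparing two values of $x$ shows that $Y_n$ is nonexpansive. Its defining equation then shows that it is $(1-c)$-averaged. The mapping
$$T_n=\delta_nI+(1-\delta_n)W_nY_n$$
is also $(1-c)$-averaged, and both mappings fix every point of $\Omega$.

Every subsequence has a further subsequence along which $(\gamma_n,t_n,\delta_n,\lambda_n)$ tends to some $(\gamma,t,\delta,\lambda)$. Along it, the contractions above converge pointwise with constants at most $1-c$, so their fixed points converge. Thus $Y_n\to Y$ and $T_n\to T=\delta I+(1-\delta)WY$ pointwise, where $Y$ is defined by the limiting equation. This gives (A2). To obtain (A3) with $F=\Omega$, it suffices to show $\mathrm{Fix}(T)\subset\Omega$.

Let $Tx=x$ and $z\in\Omega$. Put $y=Yx$ and $w=tx+(1-t)V_\lambda Gy$. Since $x=Wy$, we have $\|y-z\|=\|x-z\|$. Also,
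$$y=(1-\gamma)x+\gamma Ww,\qquad \|Ww-z\|\le\|w-z\|\le\|x-z\|.$$
Strict convexity gives $y=Ww=x$. Hence $\|w-z\|=\|x-z\|$, and a second use of strict convexity gives $V_\lambda Gx=x$. Moreover $Wx=x$, so $x\in\bigcap_n\mathrm{Fix}(S_n)$ by Lemma 2.

By (16), (17) and strict convexity, each of the six factors of $V_\lambda G$ preserves the difference of two points whenever it preserves their distance. Since $V_\lambda G$ fixes both $x$ and $z$, we get $Gx-Gz=x-z$. Thus $Gx=x$ and $V_\lambda x=x$, so $x\in\Omega$.

**Step 2.** *We prove convergence.*

Take $p$ and $u=f(p)$ from Theorem 1. From (3),

$$\|y_n-p-\alpha_n(u-p)\|\le(k_n-(1-\rho)\alpha_n)\|x_n-p\|+(1-k_n)\|y_n-p\|. \tag{18}$$

So $\|y_n-p\|$ and $\|x_{n+1}-p\|$ are at most $\max\{\|x_n-p\|,\|u-p\|/(1-\rho)\}$. Furthermore,
$$\|x_{n+1}-T_nx_n\|\le\|y_n-Y_nx_n\|\le\frac{\alpha_n}{k_n}\|f(x_n)-x_n\|\to0.$$
Hence (9) holds, and therefore so does (13).

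By (4), (18) and convexity of the square, $s_n=\|x_n-p\|^2$ satisfies the hypothesis of Lemma 3 with
$$\sigma_n=\frac{(1-\delta_n)(1-\rho)\alpha_n}{k_n},\qquad \tau_n=\frac{2\langle u-p,J(y_n-p)\rangle}{1-\rho}.$$
Suppose that $r=\limsup\|x_n-p\|>0$. Choose $n_j$ with $\|x_{n_j+1}-p\|\to r$ and $\liminf\tau_{n_j}\ge r^2$. Two applications of (13) give $\|x_{n_j}-p\|\to r$ and $\limsup g_{n_j}\le0$.

The inequality
$$\|T_nx_n-p\|\le\delta_n\|x_n-p\|+(1-\delta_n)\|Y_nx_n-p\|$$
forces $\|Y_{n_j}x_{n_j}-p\|\to r$. Lemma 4, applied to $Y_{n_j}$, and uniform continuity of $J$ yield $J(y_{n_j}-p)-J(x_{n_j}-p)\to0$. Thus $\limsup\tau_{n_j}\le0$, a contradiction.

**Step 3.** *We show that strict convexity is necessary.*

If it fails, there are distinct unit vectors $a,b$ and a unit functional $\varphi$ with $\varphi(a)=\varphi(b)=1$. Take $C=X$, $A=A_1=A_2=B=0$, $S_0x=\varphi(x)a$, and $S_nx=\varphi(x)b$ for $n\ge1$. Then $\Omega=\{0\}$. With $f\equiv a$ and $x_0=a$, the scheme (3) gives $\varphi(x_n)=1$ for all $n$. □

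The hypotheses of [7, Theorem 1], with weights as in [7, Lemma 5], imply those of Theorem 4.

### 4.2. Variational Inclusions

For a single inclusion, closed faces suffice in place of strict convexity.

**Theorem 5.** *Let $X$ be $q$-uniformly smooth with closed faces, and let $A,B$ be as above with $F=(A+B)^{-1}0\ne\emptyset$. Assume (2). Let $\{\delta_n\}$ and $\{\lambda_n\}$ lie in compact subsets of $(0,1)$ and $(0,\lambda^*)$, respectively. Then*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\delta_nx_n+(1-\delta_n)V_{\lambda_n}x_n\big)$$
*converges strongly to the solution of (7).*

**Proof.** The mappings $\delta I+(1-\delta)V_\lambda$ have fixed point set $F$ and depend pointwise continuously on $(\delta,\lambda)$. The resulting sequence is admissible, so Theorem 1 applies. □

### 4.3. Finite-Dimensional Spaces

Without the viscosity term, no condition on a finite-dimensional norm is needed.

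**Theorem 6.** *Let $X$ be any normed space of finite dimension $d\geq1$.*

*(i) If $T_1,\dots,T_d:C\to C$ are averaged and have the same nonempty fixed point set $F$, then*
$$\operatorname{dist}(T_d\cdots T_1x,F)<\operatorname{dist}(x,F)\qquad(x\in C\setminus F).$$

*(ii) For every admissible sequence, the iteration $x_{n+1}=T_nx_n$ converges to a point of $F$.*

**Proof.** (i) Put $x_0=x$ and $x_i=T_ix_{i-1}$. If the inequality fails, all $x_i$ have the same distance $r>0$ from $F$. Translate a point of $F$ nearest to $x$ to the origin. Then $\|x_i\|=r$ for all $i$, and (6) gives
$$K(x_0)\subset K(x_1)\subset\cdots\subset K(x_d).$$
These are proper faces of $rB_X$, and each strict inclusion raises the dimension. So $K(x_{i-1})=K(x_i)$ for some $i$. Lemma 6 gives a nonzero $z\in F$ with $z\preceq x_i$. Then $\|x_i-z\|<r$, a contradiction.

(ii) The distance from $x_n$ to each point of $F$ is nonincreasing. Choose $n_j$ so that $x_{n_j}\to x$ and, by the Arzelà–Ascoli theorem, $T_{n_j+i}$ converges pointwise for each $0\le i<d$. The $d$ limits are averaged with fixed point set $F$, and their composition preserves the distance from $x$ to $F$. By (i), $x\in F$. Hence the whole sequence converges to $x$. □

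The number $d$ in (i) cannot be lowered in general. For the nilpotent forward shift $N$ on $\ell_1^d$ and $T=(I+N)/2$, we have $\mathrm{Fix}(T)=\{0\}$ and $\|T^{d-1}e_1\|_1=1$. For $d\geq2$, this $T$ is not a paracontraction, so (ii) covers mappings outside the convergence theorem of [20]. Part (i) is a nonlinear analogue of results on products of stochastic matrices with positive diagonals [21].

## 5. Conclusions

In a uniformly smooth space, closedness of the faces of the unit ball is the exact condition under which viscosity iterations converge to a common fixed point for every admissible switching sequence. For the method (3), whose constraints may have different solution sets, the exact condition among $q$-uniformly smooth spaces is strict convexity. Neither result needs slowly varying parameters. The proof gives no rate of convergence, and it does not cover relaxation parameters or step sizes that approach the ends of their ranges.
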